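# Pure Attention, Metric Entropy, and Universal Approximation at Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which maps softmax attention can approximate on its own, and how many layers it needs. Our networks consist of residual self-attention layers between a token-wise affine embedding and a token-wise readout. They have no feed-forward layers, positional encodings, extra tokens, or linear maps across tokens. We prove that a sequence-to-sequence map is a uniform limit of such networks if and only if it is continuous, permutation equivariant, and affine on constant sequences. Two layers suffice and one does not.

We then find the optimal depth. With $H$ heads per layer, approximating all Lipschitz maps of this kind on $n$ tokens in $[0,1]^d$ to accuracy $\epsilon$ takes
$$\Theta_d\left(1+\frac{\min\{n,\epsilon^{-d}\}\,\log(2+\epsilon^{-d}/n)}{\log(H+1)}\right)$$
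layers. The upper and lower bounds match simultaneously in $H$, $n$ and $\epsilon$. The lower bound allows arbitrary width and arbitrary real weights. With positional encodings and general Lipschitz targets, the numerator becomes $n\log(1/\epsilon)$.

## 1 Introduction

We characterize the approximation power of softmax attention when no other component helps it, and we determine the optimal trade-off between heads and layers.

Most universality theorems for Transformers let attention gather the input and let feed-forward networks (FFNs) do the approximation. Liu et al. (2025) ask how much attention achieves without FFNs. They prove that one head is universal after a sum-of-linear layer. That layer, however, mixes the tokens and lengthens the sequence until it has tokens for every cell of a grid on the input domain. A standard Transformer has no such operation. They also leave open whether more heads or more layers reduce the cost.

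We study both questions under three rules:

1. Softmax attention is the only nonlinearity.
2. Softmax attention is the only operation that moves information between tokens.
3. The network sees only the input tokens, with no positions, masks, or added tokens.

We call these networks *pure*. A pure network is affine on constant sequences, since averaging equal tokens does nothing. It turns out that this is its only limitation beyond continuity and equivariance.

**Contributions.**

- **Exact Closure of Pure Attention.** Pure networks uniformly approximate exactly the continuous equivariant maps that are affine on constant sequences (Theorem 4.1). Two layers are necessary and sufficient. Alternatively, a single rank-one head per layer and width $d+3$ suffice. The theorem also covers one network for all sequence lengths, and cross-attention. In $L_p$ the affine restriction disappears.

- **Optimal Depth for Every Head Count and Length.** The optimal depth has the order of one plus the metric entropy of the input space divided by $\log(H+1)$ (Theorem 4.2). A single head needs $\Theta(n\log(1/\epsilon))$ layers when $n\le\epsilon^{-d/2}$. It needs $\Theta(\epsilon^{-d})$ layers for every $n\ge\epsilon^{-d}$, however long the sequence. At constant depth, the required number of heads is exponential in these quantities. This answers the heads-and-depth question of Liu et al. for pure attention.

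- **General Sequence-to-Sequence Maps.** With positional encodings, the optimal depth is $\Theta(1+n\log(1/\epsilon)/\log(H+1))$ (Theorem 5.1). In particular, no fixed number of heads and layers is universal at any width. A single-layer, single-head theorem therefore needs an attached component such as the one used by Liu et al.

**Organization.** Section 2 defines the model. Section 3 develops the mechanism behind the upper bounds. Section 4 states the main results, and Section 5 adds positions. Full proofs are in the appendix.

### Related Work

**Universal Approximation.** Yun et al. (2020) and Kajitsuka and Sato (2024) prove universality with FFNs. Furuya et al. (2025) do so for all lengths at once. We use their description of contexts as measures, and their observation that one layer of heads separates measures.

Earlier results without FFNs use other help. This includes linear maps that distinguish positions (Liu et al., 2025; Hu et al., 2025), a bias token with masks (Huben and Morris, 2023), and a long prefix (Petrov et al., 2024). Marcotte and Bruna (2026) are closest to our model. They show that pure residual attention interpolates finite data sets, without a bound on depth, and they note that it is linear on a single token.

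**Rates and Lower Bounds.** Siegel et al. (2026), Lai and Sun (2026), and de Feo (2026) prove rates at fixed length, with FFNs doing the approximation. The optimality result of de Feo assumes that parameters are chosen continuously in the target. He et al. (2026) prove a VC-dimension lower bound that does not match their upper bound. To our knowledge, Theorem 4.2 gives the first matching depth bounds for uniform approximation by softmax attention.

**Techniques.** Several ingredients are borrowed.

- The count $(H+1)^L$ comes from the path decomposition of Dong et al. (2021).
- Our density argument adapts Cybenko (1989).
- Extracting monomials by finite differences goes back to Leshno et al. (1993), and von Oswald et al. (2023) linearize softmax by subtracting two heads.
- Our polynomial constructions use the general-position idea of Chung and Yao (1977), dyadic transport bounds (see Weed and Bach, 2019), and multilevel sampling (Giles, 2008).
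- The passage from VC dimension to approximation lower bounds follows Yarotsky (2017).

## 2 Preliminaries

**Notation.** Let $\Omega=[0,1]^d$. Logarithms have base 2, except that $\ln$ is natural. Constants in $O(\cdot)$, $\Theta(\cdot)$, $\gtrsim$ and $C$ depend only on $d$. For linear spaces of functions, $\mathcal U\mathcal V$ is the span of all products $uv$, and $\mathcal V^k$ is the $k$-fold product. Each output token is a scalar. Vector outputs can be treated one coordinate at a time.

**Pure Attention Networks.** An *$(H,L)$-network* maps $X=(x_1,\dots,x_n)\in\Omega^n$ to $w^\top Z_L$, where $Z_0=W_EX+b_E\mathbf 1^\top\in\mathbb R^{D\times n}$ and
$$Z_\ell=Z_{\ell-1}+\sum_{h=1}^H W_V^{\ell h}Z_{\ell-1}\,\mathrm{Softmax}\big((W_K^{\ell h}Z_{\ell-1})^\top W_Q^{\ell h}Z_{\ell-1}\big).$$
Softmax acts on columns. The width $D$ and the $D\times D$ weight matrices are arbitrary. A head has *rank one* if $W_V$ and $W_K^\top W_Q$ have rank at most one.

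**Features.** Let $\mathcal P$ be the probability measures on $\Omega$, with the Wasserstein distance $W_1$ for the cost $\|\cdot\|_\infty$. Give the compact space $\mathcal P\times\Omega$ the metric $W_1(\mu,\nu)+\|x-y\|_\infty$. Put
$$\mu_X=\frac1n\sum_j\delta_{x_j},\qquad \mathcal D_n=\{(\mu_X,x_i):X\in\Omega^n,\ i\in[n]\}.$$
Continuous permutation-equivariant maps on $\Omega^n$ correspond to continuous functions on $\mathcal D_n$, through $F(X)_i=f(\mu_X,x_i)$.

A *feature* is a continuous function $u(\mu,x)$, and $u_i$ means $u(\mu_X,x_i)$. A feature is *global* if it depends only on $\mu$. An example is the average $\langle u\rangle=\int u(\mu,y)\,d\mu(y)$. The coordinates of $x$ are the features $\xi_1,\dots,\xi_d$. We write $\mathrm{Pol}_K$ for the polynomials of degree less than $K$ in each $\xi_c$.

A head with score $S(x,y)=\sum_l q_l(\mu,x)k_l(\mu,y)$ is the linear operator
$$(Av)(\mu,x)=\frac{\int e^{S(x,y)}v(\mu,y)\,d\mu(y)}{\int e^{S(x,y)}\,d\mu(y)}.$$
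This formula extends every network continuously to $\mathcal P\times\Omega$.

**Lemma 2.1 (Feature Spaces).** Let $\mathcal F_0=\mathrm{span}(1,\xi_1,\dots,\xi_d)$ and
$$\mathcal F_\ell=\mathcal F_{\ell-1}+\sum_{h=1}^HA_{\ell h}\mathcal F_{\ell-1},$$
where the queries and keys of $A_{\ell h}$ lie in $\mathcal F_{\ell-1}$. The outputs of $(H,L)$-networks are exactly the members of such spaces $\mathcal F_L$. Width $(d+1)(H+1)^L$ always suffices.

*Proof.* By induction, every row of $Z_\ell$ lies in $\mathcal F_\ell$. Conversely, let each head act on all coordinates used so far and write the result into fresh coordinates that are initially zero. ∎

**Two Classical Facts.**

- **(J) Jackson kernel** (DeVore and Lorentz, 1993, Chapter 7). For each $K\ge1$ there is a Markov kernel $J$ on $\Omega$ such that $x\mapsto J(x,Q)$ lies in $\mathrm{Pol}_K$ for every Borel set $Q$, and $\int\|x'-x\|_\infty J(x,dx')\le C/K$. It is the trigonometric Jackson kernel after a cosine substitution in each coordinate.

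- **(VC) Capacity bound** (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14). Suppose a family of classifiers has $p$ real parameters and is evaluated by at most $\tau$ arithmetic operations, exponentials and comparisons. Then its VC dimension is $O(p^2\tau^2)$.

## 3 Attention as Multiplication of Feature Spaces

By Lemma 2.1, one layer multiplies the number of independent features by at most $H+1$. In this section we realize such growth by making attention multiply spaces of functions. The products come with an unwanted positive factor. We keep this factor common to all features and remove it once, at the end.

Fix $n\ge2$, $H\ge1$, $0<\eta<1$, and one coordinate $\xi=\xi_c$. Let $a$ and $b$ be the minimum and maximum of $\xi$ over the tokens. Put
$$r=b-a,\qquad \mathcal K=\{(\mu,x)\in\mathcal D_n:r\ge\eta\},\qquad t=\lceil\tfrac12\log(H+1)\rceil.$$
Any $O(4^t)$ parallel heads fit into $O(1)$ layers.

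**Definition 3.1 (Computable and Represented Lists).** A finite list of features is *computable* at depth $L$ if it is a uniform limit on $\mathcal K$ of lists, each lying in one space $\mathcal F_L$. A *gain* is a strictly positive global feature on $\mathcal K$. A list $(u_l)$ is *represented* at depth $L$ if, for every $\delta>0$, there are a list $(\tilde u_l)$ computable at depth $L$ and a gain $\gamma$ with
$$|\tilde u_l/\gamma-u_l|\le\delta\quad\text{on }\mathcal K\text{ for all }l.$$
A finite-dimensional space is represented if a basis of it is.

Heads are continuous under uniform convergence of scores and values. So computable features may be fed to later layers, and uniform limits cost no depth. Each construction below extends the previous one and keeps all earlier lists. Different lists may have different gains, and gains may depend on $\delta$.

### 3.1 Heads Multiply Scalars

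**Proposition 3.1 (Products).** Fix $m_0$. After $O(1)$ layers, independently of $m_0$, $n$ and $\eta$, there are gains $\kappa_1,\dots,\kappa_{m_0}$ with the following property. If $q_1,\dots,q_p$ are computable and $1\le m=e_1+\dots+e_p\le m_0$, then $\kappa_m\prod_l q_l^{e_l}$ is computable with $\prod_l(e_l+1)$ further parallel heads.

*Proof Sketch.* The derivatives of a head in its query are cumulants of its key. We build a key that is almost always nearly zero under the attention weights. Its cumulants are then all positive. Appendix A.1 has the details.

It follows that a list of monomials in represented features is represented at the same cost, provided all the monomials have the same degree in each input list.

### 3.2 A Few Heads Multiply a Whole Space

Put $\theta=(\xi-a)/r$ and $\rho_k=\min\{1,(7\theta-k)_+\}$. Let $s^+=\rho_3$ and $s^-=1-s^+$. A finite-dimensional space $\mathcal U\ni1$ is *stored* if $s^+\mathcal U+s^-\mathcal U$ is represented. A stored space is itself represented, since $u=s^+u+s^-u$.

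**Proposition 3.2 (Gating).** The constants are stored after $O(1)$ layers. Suppose $\mathcal U$ is stored and $\mathcal G\ni1$ is represented, with $\dim\mathcal G\le2^t+1$. Then $\mathcal G\,(\mathcal U+\langle\mathcal U\rangle)$ is stored after $O(1)$ further layers, whatever the dimension of $\mathcal U$.

*Proof Sketch.* The features $s^+u$ vanish on the lowest tokens, so those tokens can absorb attention without contributing a value. Each token divides its attention between itself and them. Perturbing this division by a scalar multiplies all value coordinates by that scalar. Nearly equal tokens distort the result, and a second head cancels the distortion. See Appendix A.2.

**Definition 3.2 (Program).** A *program* of length $S$ over a space $\mathcal V\ni1$ is a sequence of operators $O_1,\dots,O_S$. Each is either $u\mapsto\langle u\rangle$ or $u\mapsto gu$. Each multiplier $g$ lies in $\mathcal V$ or is the square of the multiplier in the preceding instruction. The *span* of the program is $\mathcal U_S$, where
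$$\mathcal U_0=\mathbb R,\qquad \mathcal U_j=\mathcal U_{j-1}+O_j\mathcal U_{j-1}.$$

**Proposition 3.3 (Running a Program).** If $\mathcal V$ is represented, then the span of any program of length $S$ over $\mathcal V$ is represented after $O(1+S/t)$ further layers.

The proof, in Appendix A.3, executes $t$ instructions at a time.

### 3.3 Comparisons Remove the Gain

**Proposition 3.4 (Readout).** Suppose $(1,P)$ is represented, $Q>0$ is computable, and $0<\epsilon\le1/2$. After $O(1+\log(1/\epsilon)/t)$ further layers there is an actual network output $e$ such that:

1. $|e-rP/Q|\le2\epsilon$ at all points of $\mathcal K$ where $|P|\le Q$;
2. $|e|\le2r$ on all of $\mathcal D_n$.

*Proof Sketch.* A sharp head sees only the sign of its query, and gains do not change signs. We use such comparisons to extract $t$ bits of $P/Q$ at a time. See Appendix A.4.

## 4 Pure Attention Is Universal at a Depth Set by Entropy

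### 4.1 The Exact Closure of Pure Attention

**Theorem 4.1 ($L_\infty$ Closure).** Let $\mathcal C\subset\mathcal P\times\Omega$ be compact and let $f:\mathcal C\to\mathbb R$. The following are equivalent.

1. $f$ is a uniform limit of pure attention networks.
2. $f$ is continuous, and there is an affine function $\ell$ with $f(\delta_y,x)=\ell(x,y)$ whenever $(\delta_y,x)\in\mathcal C$.
3. $f$ is a uniform limit of two-layer networks with rank-one heads.
4. $f$ is a uniform limit of networks of width $d+3$ with one rank-one head per layer.

For $\mathcal C=\mathcal D_n$ with $n\ge2$, one layer does not suffice in (3), even with heads of any rank.

For $\mathcal C=\mathcal D_n$, condition (2) says that the map is continuous and affine on constant sequences. For $\mathcal C=\mathcal P\times\Omega$, one network serves all lengths. The constructions use only raw tokens as keys and values, so they also apply to cross-attention, where $x$ comes from a second sequence.

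*Proof Sketch.* The first layer provides queries $q$ that separate inputs. A sharp second-layer head then gives the indicator of $q\ge0$, multiplied by the range of one coordinate. A measure that annihilates all these functions must live where every range is zero. Appendix B.1 completes the argument.

**Corollary 4.1 ($L_p$ Universality).** For $n\ge2$ and $1\le p<\infty$, the networks in (3), and those in (4), are dense among all permutation-equivariant maps in $L_p(\Omega^n;\mathbb R^n)$.

*Proof.* Constant sequences form a closed null set, so continuous maps vanishing on them are dense in $L_p$. Average an approximant over permutations and apply Theorem 4.1. ∎

### 4.2 The Optimal Depth

Let $\mathcal L_n$ be the class of 1-Lipschitz functions on $\mathcal D_n$ with $f(\delta_x,x)=0$ for all $x$. An affine function of $x$ can be added by the readout at no cost. Let $L^*(H,n,\epsilon)$ be the least $L$ such that every $f\in\mathcal L_n$ is uniformly within $\epsilon$ of an $(H,L)$-network. Define
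$$\mathcal E=\mathcal E(n,\epsilon)=\min\{n,\epsilon^{-d}\}\,\log(2+\epsilon^{-d}/n).$$
This is the order of the metric entropy of $\mathcal D_n$. We use only the lower estimate, which we prove.

**Theorem 4.2 (Optimal Depth).** For every $d\ge1$ there is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $n\ge2$ and $H\ge1$,
$$L^*(H,n,\epsilon)=\Theta\left(1+\frac{\mathcal E(n,\epsilon)}{\log(H+1)}\right).$$

The upper bound rests on a statement that does not involve attention.

**Proposition 4.1 (Short Programs).** For $f\in\mathcal L_n$ and $\epsilon\le1/2$, there are two programs of length $O(\mathcal E)$ with the following properties. The first is over $\mathcal F_0$, and the second is over the span of the first. The span of the second contains a feature $P$ with $|P-f|\le C\epsilon$ on $\mathcal D_n$.

**Overview of Proof Strategy.**

- **Step 1: Replace the Target by a Polynomial.** For short sequences we smooth each token. For long sequences we resample the context at every dyadic scale. Both give programs of length $O(\mathcal E)$, with no logarithmic loss (Appendix B.2).
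- **Step 2: Run the Programs.** Section 3 does this wherever a given coordinate has range at least $\epsilon$. We add the results for the $d$ coordinates (Appendix B.3).
- **Step 3: Count for the Lower Bound.** By Lemma 2.1, a network has only $(H+1)^{O(L)}$ effective parameters. It must shatter exponentially many inputs in $\mathcal E$ (Appendix B.4).

**Corollary 4.2 (Heads versus Layers).** In the setting of Theorem 4.2, let $L$ exceed a constant depending on $d$. The least number $H$ of heads per layer that suffices at depth $L$ satisfies
$$\log(H+1)=\Theta(1+\mathcal E/L).$$
The least total number of heads over all depths is $\Theta(\mathcal E)$, and single-head networks attain this order.

*Proof.* Solve Theorem 4.2 for $H$. For the second claim use $LH\ge L\log(H+1)$. ∎

## 5 Extension to Positional Encodings

A positional encoding adds a vector $p_i$ to the $i$-th column of $Z_0$. The simplest one appends the coordinate $i/n$ to token $i$. For $n\ge2$ the resulting sequence is never constant, and $(\mu,x)$ determines $(X,i)$. By Theorem 4.1, two attention layers then uniformly approximate *every* continuous sequence-to-sequence map.

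**Theorem 5.1 (Optimal Depth with Positions).** Let $n\ge2$, $H\ge1$ and $\epsilon\le\epsilon_0(d)$. Consider all maps $F:\Omega^n\to[-1,1]^n$ with
$$|F(X)_i-F(Y)_i|\le\frac1n\sum_j\|x_j-y_j\|_\infty+\|x_i-y_i\|_\infty .$$
The least depth at which attention-only networks with $H$ heads approximate all of them within $\epsilon$ is
$$\Theta\left(1+\frac{n\log(1/\epsilon)}{\log(H+1)}\right).$$
The upper bound uses the fixed coordinate $i/n$. The lower bound allows arbitrary learned encodings.

The proof is in Appendix C.

## 6 Concluding Remarks

We have identified the uniform closure of pure attention and the depth it needs on Lipschitz targets.

**Key Insights and Results.**

- Variation within the context supplies the nonlinearity usually provided by FFNs. It is absent only on constant sequences.
- A head applies one operator to arbitrarily many value coordinates. This makes $L\log(H+1)$ the resource that governs approximation.

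**Limitations.**

- The depth-optimal networks are wide. The counting in Appendix B.4 also shows that a number of parameters exponential in $\mathcal E$ is unavoidable.
- We do not bound the weights, and we make no claim about training.
- For $n\ge\epsilon^{-d}$, the depth and width in Theorem 4.2 are bounded independently of $n$, but the weights depend on $n$. For one network on all lengths we prove only Theorem 4.1.
- We do not track the dependence of constants on $d$.

**Implications and Future Work.** It remains to find the leading constant in Theorem 4.2, the optimal depth under bounded weights, and the corresponding law for causal attention.

---

# Appendix

## A Proofs of Results in Section 3

Let $h(q)$ be the output of the head with score $q_i\xi_j$ and value $\xi$. Always $a\le h(q)\le b$. Normalize the weight of an extreme token to 1 and use $ze^{-|q|z}\le1/|q|$ for $z\ge0$. This gives
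$$b-h(q)\le n/q\ \text{ where }q>0,\qquad h(q)-a\le n/|q|\ \text{ where }q<0.\tag{A.1}$$
Large constant queries show that $a$, $b$ and $r$ are computable with two heads. The same holds for the range of any coordinate. Averaging is the head with score zero.

### A.1 Proof of Proposition 3.1

For constants $T,\lambda>0$, let
$$k=h\big(\lambda(\xi-\tfrac{a+b}2)\big)-a\in[0,1],$$
and let $\nu$ be the probability measure proportional to $e^{-T\xi}\mu$. The head with score $-T\xi_j+q_ik_j$ and value $k$ outputs $\Psi(q)$, where
$$\Psi(z)=\frac{d}{dz}\ln\int e^{zk}\,d\nu .$$
Put $\kappa_m=\Psi^{(m)}(0)$. It is the cumulant of order $m+1$ of $k$ under $\nu$, and it is a global feature.

The mixed derivative of $\tau\mapsto\Psi(\sum_l\tau_lq_l)$ of orders $(e_l)$ at zero is $\kappa_m\prod_lq_l^{e_l}$. The corresponding difference quotient uses $\prod_l(e_l+1)$ heads. It converges uniformly because $k$ and the $q_l$ are bounded.

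It remains to make the cumulants of orders $2\le m\le m_0+1$ positive. Let $U=\{\xi>a+r/4\}$ and $k'=k\mathbf 1_U$. On $\mathcal K$ we have:

- $\nu(U)\le ne^{-T\eta/4}$;
- $|k-k'|\le4n/(\lambda\eta)$, by (A.1);
- a top token has $\nu$-mass at least $e^{-T}/n$, and $k'\ge\eta/2$ there for large $\lambda$.

Let $M_j=\int(k')^j\,d\nu$. Hölder's inequality gives $M_j\le M_m^{j/m}\nu(U)^{1-j/m}$ for $j\le m$. So any product of two or more moments with positive orders summing to $m$ is at most $M_m\nu(U)$.

The $m$-th cumulant of $k'$ is $M_m$ plus a fixed linear combination of such products. For large $T$ it is therefore at least
$$M_m/2\ge e^{-T}(\eta/2)^m/(2n).$$
Fix such a $T$. The bound does not depend on $\lambda$, and $k-k'\to0$ uniformly as $\lambda\to\infty$. For large $\lambda$, the cumulants of $k$ are thus positive on $\mathcal K$. ∎

From now on we take $m_0=2^t+3$.

### A.2 Proof of Proposition 3.2

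**Step 1: Cutoffs and Scores.** By (A.1), $q\,(h(\lambda q)-a)\to rq_+$ uniformly as $\lambda\to\infty$. Apply this to $q=7(\xi-a)-kr$ for $k=0,\dots,7$, and use Proposition 3.1. We find that
$$\gamma_0=\kappa_2r^2\quad\text{and}\quad\gamma_0\rho_0,\dots,\gamma_0\rho_6$$
are computable in $O(1)$ layers. In particular, the constants are stored.

We describe the side $s=s^+$. The side $s^-$ is obtained by replacing $\theta$ with $1-\theta$, which replaces $\rho_k$ with $1-\rho_{6-k}$. Put $w=1-\rho_0$, $\chi=\rho_1$ and $\zeta=\rho_2$. Then
$$w>0\Rightarrow\chi=0,\qquad\zeta>0\Rightarrow\chi=1,\qquad s>0\Rightarrow\zeta=1.$$
A bottom token has $w=1$, and a top token has $s=1$.

Write $d_{ij}=\|x_i-x_j\|_2$. Products of degree three, padded with the constant 1, give the queries $\kappa_3\xi^\alpha$ and the keys $\kappa_3\gamma_0\xi^\alpha$ and $\kappa_3\gamma_0\chi\xi^\alpha$ for $|\alpha|\le2$. So any linear combination of $1$, $\chi_j$ and $\chi_jd_{ij}^2$, multiplied by the gain $\gamma_1=\kappa_3^2\gamma_0$, is an admissible score.

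Below, $\beta$ and $T$ denote large constant multiples of $\gamma_1$. They are global, and they tend to infinity uniformly with those constants.

**Step 2: A Gated Operator.** For a head $A$, define
$$C_Av=A(\chi v)-(A\chi)(Av).$$
Add $\tau g_i\gamma_0\chi_j$ to the score of $A$ and take a difference quotient at $\tau=0$. The limit is $\gamma_0\,g\,C_Av$. Hence this feature is computable with two heads for each computable $g$, *simultaneously for any finite list of computable $v$*.

For $v\in s\mathcal U$ we have $\chi v=v$, so $C_Av=(1-A\chi)Av$.

**Step 3: Average and Identity.** If $A$ is the uniform head, then $C_Av=(1-\langle\chi\rangle)\langle v\rangle$ for $v\in s\mathcal U$. The factor $1-\langle\chi\rangle\ge1/n$ is a gain.

To obtain $v$ itself, we use two heads:

- $A$ has score $-\chi_j(\beta d_{ij}^2+T)$;
- $B$ has score $-\beta(\chi_jd_{ij}^2+1-\chi_j)$.

Let $Z_i^A$ and $Z_i^B$ be their sums of exponentiated scores. The support conditions give
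$$(Av)_i=\frac{e^{-T}}{Z^A_i}\sum_je^{-\beta d_{ij}^2}v_j,\qquad
(Bv)_i=\frac1{Z^B_i}\sum_je^{-\beta d_{ij}^2}v_j,\qquad
(Bw)_i=\frac{e^{-\beta}}{Z^B_i}\sum_jw_j .$$
Put $Z=\sum_je^{-T\chi_j}$, which is global. Then
$$\zeta\,(Bw)\,C_Av=\frac{e^{-\beta-T}\sum_jw_j}{Z}\cdot\frac{Z}{Z^A}(1-A\chi)\cdot\zeta\,Bv.\tag{A.2}$$
The first factor on the right is a gain.

For the second factor, note that $Z_i^A\ge1$ and $\chi e^{-T\chi}\le1/T$. Hence
$$0\le Z-Z_i^A\le nd\beta/T,\qquad0\le A\chi\le n/T.$$
So the second factor tends to 1 uniformly as $T\to\infty$ with $\beta$ fixed.

For the third factor, suppose $\zeta_i>0$. In $B$, token $i$ gives itself weight 1 and gives token $j$ weight at most $e^{-\beta\min\{1,d_{ij}^2\}}$. Since $v$ is uniformly continuous and there are only $n$ tokens, $\zeta Bv\to\zeta v=v$ uniformly as $\beta\to\infty$.

**Step 4: Equalizing the Gains.** The two sides and two operations give four operators
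$$R_k=\gamma_0\varphi_kC_{A_k},\qquad k=1,\dots,4.$$
Here $\varphi_k$ is computable. It is $1$ for an average and $\kappa_2(\gamma_0\zeta)B(\gamma_0w)$ for an identity. Let $s_k$ be the cutoff of the relevant side. Let $I_kv$ be $\langle v\rangle$ or $v$, according to the operation.

By Step 3 there are gains $\Gamma_k$ such that $R_kv/\Gamma_k$ is as close as we wish to $I_kv$, for $v$ in a fixed spanning list of $s_k\mathcal U$ that includes $s_k$.

We choose $\beta$ first, then $T$, and then the accuracy of the represented inputs. Once $\beta$ and $T$ are fixed, $R_k$ is a bounded linear operator that commutes with multiplication by gains. So, if $\gamma$ is the gain of the stored list,
$$R_k\tilde v=\gamma\Gamma_k\,(I_kv+o(1)).$$
Here $o(1)$ denotes an error that these choices make uniformly as small as desired.

Compute the global features
$$m_k=\langle R_k\tilde s_k\rangle,\qquad\omega_k=\kappa_4\langle\gamma_0s_k\rangle\prod_{l\ne k}m_l .$$
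Since $\langle s_k\rangle\ge1/n$, we have $m_k=\gamma\Gamma_k\langle s_k\rangle(1+o(1))$. Therefore
$$\omega_k\gamma\Gamma_k=\Gamma\,(1+o(1)),\qquad\Gamma=\kappa_4\gamma_0m_1m_2m_3m_4 .$$
The gain $\Gamma$ does not depend on $k$.

By Proposition 3.1, the space $s^+\mathcal G+s^-\mathcal G$, which contains $\mathcal G$, is represented with $O(2^t)$ heads and some gain $\gamma'$. For each $g$ in a basis of it, apply Step 2 with the scalar $\kappa_3\omega_k\varphi_k\tilde g$. The output is
$$\kappa_3\,\omega_k\,\tilde g\,R_k\tilde v=\kappa_3\gamma'\Gamma\,\big(g\,I_kv+o(1)\big).$$
All these outputs share one gain. For $g\in\mathcal G$ and $u\in\mathcal U$, their linear combinations include
$$s^\pm gu=g\cdot(s^\pm u),\qquad s^\pm g\langle u\rangle=(s^\pm g)\langle s^+u\rangle+(s^\pm g)\langle s^-u\rangle .$$
We used $O(1)$ stages of $O(2^t)$ parallel heads each. ∎

### A.3 Proof of Proposition 3.3

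Split the program into blocks of at most $t$ instructions. We maintain a stored space $\mathcal U$ that contains the current span, and we process each block in $O(1)$ layers.

Each multiplier $g$ in the block equals $z^{2^j}$ with $j\le t$, where $z$ lies in $\mathcal V$ or is the last multiplier of the previous block. The pair $(1,z)$ is represented. Raising both entries to the power $2^j$ represents $(1,g)$ with $O(2^t)$ heads.

Let $\mathcal G$ be spanned by the products of subsets of these multipliers. There are at most $2^t$ such products, and each takes one entry from every pair $(1,g)$. So $\mathcal G$ is represented with $O(4^t)$ heads. One uniform head then represents $\mathcal G+\langle\mathcal G\rangle$ with the same gain.

The composition of any subsequence of the block has one of the forms
$$u\mapsto gu,\qquad u\mapsto g_0\langle g_1\rangle\cdots\langle g_j\rangle\,\langle gu\rangle,$$
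where $g,g_0,\dots,g_j\in\mathcal G$ and $j<t$. Let $\mathcal G'$ be spanned by 1 and the at most $2^t$ prefactors $g_0\langle g_1\rangle\cdots\langle g_j\rangle$. Pad each of them with ones to exactly $t$ factors. Proposition 3.1 then represents $\mathcal G'$ with $O(4^t)$ heads.

Apply Proposition 3.2 with $\mathcal G$ and then with $\mathcal G'$. The resulting stored space contains $\mathcal G\mathcal U+\mathcal G'\langle\mathcal G\mathcal U\rangle$, and hence the span after the block. ∎

### A.4 Proof of Proposition 3.4

Put $\sigma(q)=h(q)-h(-q)$. For every query, $|\sigma(q)|\le r$ on all of $\mathcal D_n$. By (A.1), $\sigma(\lambda q)\to r\,\mathrm{sign}(q)$ uniformly where $|q|$ is bounded away from zero.

Let $N=2^{t+2}$, $\Delta_k=2^{-tk}$, and $\tau_j=-1+(2j-1)/N$ for $j\in[N]$. Start from $e_0=0$. For $k<\lceil\log(1/\epsilon)/t\rceil$, set
$$q_{kj}=\kappa_3\big[r\tilde P-\tilde1\,Q\,(e_k+\tau_j\Delta_kr)\big],\qquad
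e_{k+1}=e_k+\frac{\Delta_k}N\sum_{j=1}^N\sigma(\lambda q_{kj}).$$
Here $(\tilde1,\tilde P)$ approximates $(1,P)$ with gain $\gamma$. Each step takes $O(1)$ layers. Also $|e_k|\le2r$, because $\sum_k\Delta_k\le2$.

Let $z_k=(P/Q-e_k/r)/\Delta_k$. If the representation is accurate enough, then at every step
$$q_{kj}=\kappa_3\gamma rQ\Delta_k\,(z_k-\tau_j+\delta_{kj}),\qquad|\delta_{kj}|\le1/(2N).$$
The prefactor is bounded away from zero on $\mathcal K$. Choose $\lambda$ so large that $\sigma(\lambda q_{kj})/r$ is within $1/N$ of $\mathrm{sign}(z_k-\tau_j)$ whenever $|z_k-\tau_j|\ge1/N$. At most one index $j$ violates the last inequality.

Suppose $|z_k|\le1$ at a point. Then $\frac1N\sum_j\mathrm{sign}(z_k-\tau_j)$ is within $1/N$ of $z_k$. It follows that
$$\Big|z_k-\frac1N\sum_j\sigma(\lambda q_{kj})/r\Big|\le\frac4N=2^{-t},$$
which says $|z_{k+1}|\le1$. Where $|P|\le Q$ we have $|z_0|\le1$, so the final $e_k$ is within $\epsilon$ of $rP/Q$.

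Finally, replace the computable queries by features of an actual network that are close to them on $\mathcal K$. This adds at most $\epsilon$ to the error. The output remains a combination of terms $\sigma(\cdot)$ whose coefficients are nonnegative and sum to at most 2. This gives the second claim, whatever the queries do outside $\mathcal K$. ∎

## B Proofs of Results in Section 4

### B.1 Proof of Theorem 4.1

**(1) implies (2).** Networks are continuous. Every head satisfies $(Av)(\delta_y,x)=v(\delta_y,y)$. By induction, every network is affine in $(x,y)$ on pairs $(\delta_y,x)$. The restrictions of affine functions form a finite-dimensional space, which is closed.

**(2) implies (3).** Let $\Lambda_\mu(w)=\ln\int e^{w\cdot y}d\mu(y)$. Let $\mathcal Q$ be spanned by $\mathcal F_0$ and the features $\partial_c\Lambda_\mu(w)$, for $c\in[d]$ and $w\in\mathbb R^d$. Each of the latter is a first-layer rank-one head, with query 1, key $w\cdot y$ and value $y_c$. The space $\mathcal Q$ separates points, because $\nabla\Lambda_\mu$ determines the Laplace transform of $\mu$.

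For $q\in\mathcal Q$, let $h_c(q)$ be the second-layer head with query $q$ and with key and value $\xi_c$. Let $\mathcal S$ be spanned by $\mathcal Q$ and all $h_c(q)$. By the Hahn–Banach and Riesz theorems, it suffices to show that every finite signed measure $\pi$ on $\mathcal C$ that annihilates $\mathcal S$ also annihilates $f$.

Let $a_c$ and $b_c$ be the extremes of $\xi_c$ on the support of $\mu$, and put $r_c=b_c-a_c$. As $\lambda\to\infty$, the bounded functions $h_c(\lambda q+\sqrt\lambda)$ converge pointwise to $a_c+r_c\mathbf 1_{q\ge0}$. Use dominated convergence and subtract the case $q=-1$. This gives
$$\int r_c\mathbf 1_{q\ge0}\,d\pi=0\qquad\text{for all }q\in\mathcal Q.$$
Since $\mathcal Q$ contains the constants, the image of the measure $r_c\pi$ under each $q$ vanishes on all half-lines, so it is zero. Hence $r_c\pi$ annihilates every $e^q$. These functions span a unital algebra that separates points. By the Stone–Weierstrass theorem, $r_c\pi=0$.

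This holds for every $c$, so $\pi$ is concentrated on pairs $(\delta_y,x)$. On those pairs, $f$ equals $\ell(x,\nabla\Lambda_\mu(0))\in\mathcal Q$. Thus $\int f\,d\pi=0$.

**(2) implies (4).** Every member of $\mathcal S$ is computed exactly at width $d+3$. The coordinates hold $x$, the constant 1, a scratch value, and an accumulator.

To add a multiple of $h_c(q)$, write the global part of $q$ into the scratch coordinate, one head per layer. Next apply $h_c$, whose query reads the remaining part of $q$ directly from $x$. Then clear the scratch coordinate by repeating the first heads with opposite signs. Terms from $\mathcal Q$ go directly to the accumulator or the readout.

Both (3) and (4) trivially imply (1).

**One layer fails.** A one-layer network has the form
$$N(\mu,x)=\ell(x)+\sum_hv_h\cdot\nabla\Lambda_\mu(w_h(x))$$
with $\ell$ and $w_h$ affine. Let $x$ be the center of $\Omega$ and let $z$ be small. Put
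$$\mu^+=(1-\tfrac1n)\delta_x+\tfrac1n\delta_{x+z},\qquad\mu^-=(1-\tfrac1n)\delta_{x-z}+\tfrac1n\delta_x .$$
Both $(\mu^\pm,x)$ lie in $\mathcal D_n$. Since $\mu^+$ is the translate of $\mu^-$ by $z$, we have $\nabla\Lambda_{\mu^+}=\nabla\Lambda_{\mu^-}+z$. So $N(\mu^+,x)-N(\mu^-,x)$ is linear in $z$, and this passes to uniform limits.

The function $f(\mu,x)=\int(\xi_1(y)-\xi_1(x))^3d\mu(y)$ vanishes on constant sequences. For it, the same difference equals $z_1^3$. ∎

### B.2 Proof of Proposition 4.1

**Lemma B.1 (Spanning).** Let $\mathcal G_1,\dots,\mathcal G_{2k}$ be subspaces of $\mathcal V$, any $k$ of which together span $\mathcal V$. Then for every integer $e\ge1$,
$$\mathcal V^{ke}\subset\prod_{j=1}^{2k}(\mathbb R+\mathcal G_j)^e .$$

*Proof.* We show by induction on $m\le ke$ that $\mathcal V^m$ is spanned by the spaces $\prod_j\mathcal G_j^{e_j}$ with $e_j\le e$ and $\sum_je_j=m$. If $m<ke$, fewer than $k$ exponents equal $e$. The other spaces span $\mathcal V$, so one more factor from $\mathcal V$ can be expanded in them. ∎

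Let $K=2^I\in[1/\epsilon,2/\epsilon)$ and $M=K^d$. Multiplying by $z,z^2,z^4,\dots,z^{2^{j-1}}$ generates all powers of $z$ below $2^j$. So $d\lceil\log K'\rceil$ instructions multiply the current span by $\mathrm{Pol}_{K'}$. We also note that
$$\mathcal E\ge\min\{n,\epsilon^{-d}\},\qquad\mathcal E\ge\log(1/\epsilon).\tag{B.1}$$
For $n\le\epsilon^{-d}$, the second bound follows from $\mathcal E\ge\log(\epsilon^{-d}/n)+n-1$.

#### Part 1: Short Sequences, $n\le M$

**The polynomial.** Draw $x_j'\sim J(x_j,\cdot)$ independently, and put
$$P(\mu_X,x_1)=\mathbb E\,f(\mu_{X'},x_1').$$
By (J), $|P-f|\le C/K$. Moreover, $P$ lies in $\mathrm{Pol}_K$ as a function of each token, and it is symmetric in $x_2,\dots,x_n$. So it is a linear combination of terms
$$x_1^{\alpha_1}\sum_{j_2,\dots,j_n\ge2\text{ distinct}}\ \prod_{l=2}^nx_{j_l}^{\alpha_l}.$$

Apply inclusion–exclusion to coincidences among the indices. The sum becomes a linear combination of products $\prod_B\sum_{j\ge2}x_j^{\alpha_B}$. Here $B$ runs over the blocks of a partition of $\{2,\dots,n\}$, and $\alpha_B=\sum_{l\in B}\alpha_l$. Each factor equals $n\langle\xi^{\alpha_B}\rangle-x_1^{\alpha_B}$, with $\xi^{\alpha_B}\in\mathrm{Pol}_{|B|K}$.

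At most $k_j=\lfloor2n/2^j\rfloor$ blocks have size in $(2^{j-1},2^j]$. Therefore
$$P\in\mathrm{Pol}_{nK}\prod_{j\ge0:\ 2^j\le2n}\langle\mathrm{Pol}_{2^jK}\rangle^{k_j}.\tag{B.2}$$

**The programs.** The first program generates $\mathrm{Pol}_{2nK}$ in $O(\log(nK))$ instructions.

Consider a factor $\langle\mathrm{Pol}_{K'}\rangle^k$ of (B.2). Let $K_1$ be the largest power of two with $K_1\le K'$ and $K_1^d\le k$, and put $K_2=K'/K_1$. Then
$$\mathrm{Pol}_{K'}=\mathcal A\cdot\mathrm{Pol}_{K_2},\qquad\mathcal A=\mathrm{span}\{\xi^{K_2\alpha}:0\le\alpha_c<K_1\}.$$
Since $\dim\mathcal A\le k$, there are $g_1,\dots,g_{2k}\in\mathcal A$, any $k$ of which span $\mathcal A$. Put $\mathcal G_l=\langle g_l\mathrm{Pol}_{K_2}\rangle$. Any $k$ of these spaces span $\langle\mathrm{Pol}_{K'}\rangle$.

For each $l$ in turn, multiply by $g_l$, multiply by $\mathrm{Pol}_{K_2}$, and average. If the span contained a space $\mathcal W$ of global features before these instructions, it contains $\mathcal W(\mathbb R+\mathcal G_l)$ after them. By Lemma B.1 with $e=1$, it contains $\mathcal W\langle\mathrm{Pol}_{K'}\rangle^k$ at the end.

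Either $K_2=1$ or $K_2^d<(2K')^d/k$. So this uses
$$2k(2+d\log K_2)=O\big(k\log(2+(K')^d/k)\big)$$
instructions. Concatenate these programs over $j$, and finish by multiplying by $\mathrm{Pol}_{nK}$. By (B.1), the total length is
$$O\Big(\log(nK)+\sum_{j\ge0}\frac n{2^j}\log\big(2+2^{j(d+1)}M/n\big)\Big)=O(\mathcal E).$$

#### Part 2: Long Sequences, $n>M$

**The polynomial.** For $1\le l\le I$, partition $\Omega$ into $M_l=2^{ld}$ dyadic cubes $Q$. Let $p^l(\mu)$ be the probability vector with entries
$$p^l_Q(\mu)=\int J(y,Q)\,d\mu(y)\in\langle\mathrm{Pol}_K\rangle .$$
For $p=(p^l)_l$, put $\|p\|=\sum_l2^{-l}\|p^l\|_1$.

Smoothing a measure by $J$ and moving its mass to the centers of the finest cubes costs $O(1/K)$. Transporting the difference of two such measures along the dyadic tree then gives
$$W_1(\mu,\nu)\le C/K+\|p(\mu)-p(\nu)\|.$$
Define
$$\Phi(p,x)=\min_{(\nu,y)\in\mathcal D_n}\big\{f(\nu,y)+\|p-p(\nu)\|+\|x-y\|_\infty\big\}.$$
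This function is 1-Lipschitz, and $|\Phi(p(\mu),x)-f(\mu,x)|\le C/K$ on $\mathcal D_n$.

Put $e_l=16^{I-l}$. Let $\hat p^l$ be the frequency vector of $M_le_l$ independent draws from $p^l(\mu)$, independently over $l$. Independently draw $x'\sim J(x,\cdot)$, and set
$$P(\mu,x)=\mathbb E\,\Phi(\hat p,x').$$
By Cauchy–Schwarz, $\mathbb E\|\hat p^l-p^l\|_1\le e_l^{-1/2}$. Hence
$$\mathbb E\|\hat p-p\|\le\sum_{l\le I}2^{-l}4^{-(I-l)}\le2/K,$$
and $|P-f|\le C/K$.

Let $\mathcal V_l=\mathrm{span}_Q\,p^l_Q$, which has dimension at most $M_l$. The multinomial formula shows that
$$P\in\mathrm{Pol}_K\prod_{l=1}^I\mathcal V_l^{M_le_l}.$$

**The programs.** The first program generates $\mathrm{Pol}_K+\langle\mathrm{Pol}_K\rangle$ in $dI+1$ instructions.

For each $l$, choose $2M_l$ members of $\mathcal V_l$, any $M_l$ of which span it. For each chosen $g$, multiply by $g,g^2,g^4,\dots,g^{e_l}$. By Lemma B.1, this multiplies the span by a space containing $\mathcal V_l^{M_le_l}$. Finish by multiplying by $\mathrm{Pol}_K$. The total length is
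$$dI+\sum_{l\le I}2M_l\big(4(I-l)+1\big)=O(M)=O(\mathcal E).\qquad∎$$

### B.3 Proof of Theorem 4.2: Upper Bound

Let $r_c$ be the range of coordinate $c$, and put $R=\sum_cr_c$. For $f\in\mathcal L_n$,
$$|f(\mu,x)|\le W_1(\mu,\delta_x)\le R.$$
So the feature $P$ of Proposition 4.1 satisfies $|P|\le Q:=C_1(R+\epsilon)$ for a constant $C_1$. The feature $Q$ is computable with $2d$ heads.

Fix $c$ and take $\eta=\epsilon$ in Section 3. Apply Proposition 3.3 to the two programs, and then apply Proposition 3.4. By (B.1), this gives a network of depth $O(1+\mathcal E/t)$. Call its output $e_c$.

Where $r_c\ge\epsilon$, we have $|e_c-r_cP/Q|\le2\epsilon$. Elsewhere, $|e_c-r_cP/Q|\le3r_c\le3\epsilon$.

Run the $d$ networks one after another on separate coordinates, and output $C_1\sum_ce_c$. This is within $O(\epsilon)$ of
$$\frac{RP}{R+\epsilon}=P-C_1\epsilon\,\frac PQ,$$
and hence within $O(\epsilon)$ of $f$. Rescaling $\epsilon$ by a constant changes $\mathcal E$ by at most a constant factor. ∎

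### B.4 Proof of Theorem 4.2: Lower Bound

**A packing.** For $q\ge16$, there are at least $q^{m/4}$ words in $[q]^m$ with pairwise Hamming distance at least $m/2$. Indeed, in a greedy choice each word excludes at most $2^mq^{m/2}$ words.

Take a grid in $[1/2,1]^d$ with spacing $32\epsilon$ and $M'=\Theta(\epsilon^{-d})$ points. Put
$$m=\min\{n-1,\lfloor M'/16\rfloor\},\qquad q=\lfloor M'/m\rfloor.$$
Choose $m$ disjoint groups of $q$ grid points. A word selects one point from each group. Repeat each selected point $\lfloor(n-1)/m\rfloor$ times, and put the remaining tokens at the origin. Take the origin as the query token.

The selected points carry mass at least $1/4$. For two different words, mass at least $1/8$ must move by at least $32\epsilon$. So the resulting points of $\mathcal D_n$ are $4\epsilon$-separated. Each is also at distance at least $W_1(\mu,\delta_0)\ge1/8$ from every pair $(\delta_x,x)$. Their number $N$ satisfies
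$$\log N\ge\tfrac m4\log q\gtrsim\mathcal E.$$

Assign the values $\pm2\epsilon$ to these points in any way, and assign zero to constant sequences. This assignment is 1-Lipschitz, so it extends to a member of $\mathcal L_n$. Thus, if $(H,L)$-networks approximate all of $\mathcal L_n$ within $\epsilon$, their signs shatter the $N$ points.

**Capacity.** Put $D_\ell=(d+1)(H+1)^\ell$ and $D=D_L$. By Lemma 2.1, a network of any width is specified by one $D_{\ell-1}\times D_{\ell-1}$ score matrix per head in layer $\ell$, together with a readout vector. Since $\sum_\ell HD_{\ell-1}\le D$, there are at most $2D^2$ parameters.

Our inputs have $m+1$ distinct tokens, and equal tokens stay equal. Using multiplicities as weights, we can evaluate the network in $O(m^2D^2)$ operations, independently of $n$. By (VC), $N\le Cm^4D^8$. Therefore
$$\log N\le C+4\log m+8L\log(H+1).$$

By (B.1), $m=O(\mathcal E)$, and $\mathcal E\to\infty$ uniformly in $n$ as $\epsilon\to0$. For $\epsilon\le\epsilon_0$, the first two terms are thus at most $\frac12\log N$. Hence $L\log(H+1)\gtrsim\mathcal E$. In particular $L\ge1$, and the lower bound follows. ∎

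## C Proof of Theorem 5.1

**Upper bound.** Use the tokens $(x_i,i/n)\in[0,1]^{d+1}$. Apply Section 3 to the last coordinate, whose range is $r=1-1/n$, with $\eta=1/2$.

Let $K=\lceil1/\epsilon\rceil$ and $P(X)_i=\mathbb E\,F(X')_i$, with independent $x_j'\sim J(x_j,\cdot)$. Then $|P|\le1$ and $|P-F|\le C\epsilon$. Each $P(X)_i$ is a polynomial of degree less than $K$ in each of the $nd$ entries of $X$.

Let $\lambda_1,\dots,\lambda_n$ be the Lagrange polynomials for the nodes $j/n$. On our inputs, coordinate $c$ of token $j$ equals the global feature
$$g_{jc}=n\langle\xi_c\,\lambda_j(\xi_{d+1})\rangle.$$
So $P$ agrees there with a polynomial of degree less than $K$ in each $g_{jc}$ and less than $n$ in $\xi_{d+1}$.

A first program of length $O(\log n)$ generates $\mathrm{Pol}_n+\langle\mathrm{Pol}_n\rangle$, which contains all these variables. A second program repeatedly squares each of them. It has length $O(n\log K)$, and its span contains that polynomial. Apply Proposition 3.3, then Proposition 3.4 with $Q=2r$, and double the output. The error is $O(\epsilon)$, and rescaling $\epsilon$ gives the claimed depth.

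**Lower bound.** Take a grid in $\Omega$ with spacing $8\epsilon$ and $q=\Theta(\epsilon^{-d})$ points. The greedy bound of Appendix B.4 gives $N\ge q^{n/4}$ sequences that are $4\epsilon$-separated in the metric $\frac1n\sum_j\|x_j-y_j\|_\infty$. Any assignment of $\pm2\epsilon$ to them extends to a 1-Lipschitz function with values in $[-1,1]$. Use this function at every output position. The networks must then shatter these $N$ sequences.

With arbitrary positional encodings, every row of $Z_0$ lies in the span of the $d$ coordinates and the $n$ position indicators. The capacity argument of Appendix B.4 therefore applies with $D=(d+n)(H+1)^L$ and $n$ tokens. It gives
$$\tfrac n4\log q\le C\log n+8L\log(H+1).$$
For small $\epsilon$, this yields $L\log(H+1)\gtrsim n\log(1/\epsilon)$, and in particular $L\ge1$. ∎

## References

- M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
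- K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.*, 1977.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 1989.
- F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.
- R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.
- Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.
- T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025. arXiv:2408.01367.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- X. He, Y. Jiao, X. Lu, and J. Z. Yang. Approximation error upper and lower bounds for Hölder class with transformers. arXiv:2605.07463, 2026.
- J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, and H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
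- R. Huben and V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.
- T. Kajitsuka and I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
- M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.*, 1997.
- Y. Lai and D. Sun. Standard transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, 2026.
- M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- H. Liu, J. Y.-C. Hu, Z. Song, and H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.
- S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
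- A. Petrov, P. H. S. Torr, and A. Bibi. Prompting a pretrained transformer can be a universal approximator. *ICML*, 2024.
- J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
- J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.
- J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.
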